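\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mJ}{\mathfrak{J}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bt}{{\boldsymbol{t}}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[A short proof of the alternative for Jensen-type polynomials]
{A Short Proof of the Theorem of the Alternative for Jensen-type
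Polynomials with Universal Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo, Guo and Li recently proved that a universally quantified system of
strict Jensen-type polynomial inequalities either has a solution or has a
sums of squares (SOS) certificate of infeasibility. The certificate comes in
two forms: one has a measure as multiplier, and the other has an SOS density
and a small perturbation. We obtain both forms from a single separation in a
finite-dimensional space, together with two elementary lemmas that take a few
lines each. The proof uses neither duality in spaces of continuous functions
nor an approximation theorem. It also gives a stronger statement: the
perturbation need not belong to the Jensen class, and the measure can be
taken finitely supported.
\end{abstract}

\maketitle

\section{Introduction}

A basic task in optimization is to prove that a system of inequalities has no
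solution. A theorem of the alternative does this by producing a weighted
average of the constraints that is visibly nonnegative. For polynomial
constraints one would like the average to be a sum of squares (SOS), because
this property can be tested by semidefinite programming.

The classical examples are Gordan's theorem for linear systems and the theorem
of Fan, Glicksberg and Hoffman \cite{FGH} for convex systems. Hu, Li and Qi
\cite{HLQ} treated finitely many, possibly nonconvex, forms with essentially
nonpositive coefficients. For infinitely many constraints, SOS certificates in
the SOS-convex case appear in \cite{GS,JLV}. Hu, Klep and Nie \cite{HKN}
proved a Positivstellensatz in which universally quantified constraints are
given SOS weights and integrated against a fixed measure.

Building on Lasserre's Jensen inequality for SOS-convex polynomials
\cite{LasConvex}, Guo, Guo and Li \cite{GGL} introduced \emph{Jensen classes}
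of polynomials. Their main theorem \cite[Theorem 5.1]{GGL} concerns the system
\begin{equation}\label{eq::system}
f_0(\bx)<0,\ \ldots,\ f_J(\bx)<0,\qquad f(\bx,\by)<0\quad\text{for all }\by\in\Y,
\end{equation}
where $\Y$ is compact and all the constraints lie in one Jensen class. It says
that \eqref{eq::system} is infeasible exactly when some average of the
constraints is SOS. If the class also contains
$\Theta_m=1+x_1^m+\cdots+x_n^m$, the averaging measure on $\Y$ can be given an
SOS density, at the price of adding an arbitrarily small multiple of
$\Theta_m$.

The proof in \cite{GGL}, which is the only one we know of, has four stages. A
separation in $\RR^{J+1}\times C(\Y)$ and the Riesz representation theorem
give a nonnegative average. A second separation shows that nonnegative
averages are SOS. Mollification, Fubini's theorem and the Stone--Weierstrass
theorem then replace the measure by an SOS density. Finally, homogenization is
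used to bound the resulting error by a multiple of $\Theta_m$.

We prove the two certificates in the opposite order. The perturbed averages
with SOS densities form a convex set in the finite-dimensional space
$\RR[\bx]_m$. If this set misses the SOS cone, we separate the two, and the
Jensen map turns the separating functional into a solution of
\eqref{eq::system}. The certificate with a measure follows by letting the
perturbation tend to zero. In this order there is no measure to approximate by
densities, and no nonnegative polynomial that has to be shown to be SOS.

Our contributions are the following.
\begin{enumerate}
\item We give a short, self-contained proof of all of \cite[Theorem 5.1]{GGL}.
\item The same proof removes the hypothesis that $\Theta_m$ lies in the Jensen
class, and yields a finitely supported measure. Both improvements pass to the
nonnegativity certificates of \cite[Theorem 6.1]{GGL}.
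\end{enumerate}
The statements of our two lemmas are known. They are due to Lasserre and
Netzer \cite{LN} and to Lasserre \cite{LasNew}, and we supply short direct
proofs. Remark~\ref{rem::lit} gives the detailed attributions.

Section~\ref{sec::pre} fixes notation. Section~\ref{sec::alt} contains the
theorem and its proof. Section~\ref{sec::cert} draws two consequences, and
Section~\ref{sec::conclusion} concludes. The appendix recalls why the SOS cone
is closed.

\section{Notation and Preliminaries}\label{sec::pre}

Let $\bx=(x_1,\ldots,x_n)$ and $\by=(y_1,\ldots,y_\Gamma)$, and write
$[a:b]=\{a,\ldots,b\}$. Throughout, $m$ is a positive even integer. The space
$\RR[\bx]_m$ consists of the real polynomials of degree at most $m$, and
$\Sigma[\bx]_m$ is the convex cone of SOS polynomials in it. The cone of all
SOS polynomials in $\by$ is $\Sigma[\by]$. We write $(\Sigma[\bx]_m)^*$ for
the set of linear functionals on $\RR[\bx]_m$ that are nonnegative on
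$\Sigma[\bx]_m$, and put
\[
\mathcal{B}[\bx]_m:=\{L\in(\Sigma[\bx]_m)^*\mid L(1)=1\},\qquad
\Theta_m:=1+x_1^m+\cdots+x_n^m .
\]
The set of finite nonnegative Borel measures on $\Y$ is $\mathcal{M}_+(\Y)$.

\begin{definition}[{\cite[Definition 3.1]{GGL}}]
A set $\mJ\subseteq\RR[\bx]_m$ is a \emph{Jensen class}, with \emph{Jensen
map} $\Phi_{\mJ}:\mathcal{B}[\bx]_m\to\RR^n$, if
\begin{equation}\label{eq::C}
p(\Phi_{\mJ}(L))\le L(p)\qquad\text{for all }p\in\mJ,\ L\in\mathcal{B}[\bx]_m .
\tag{C}
\end{equation}
\end{definition}

We use three textbook facts about finite-dimensional real vector spaces.
\begin{enumerate}
\item[(F1)] If $A$ and $B$ are disjoint nonempty convex sets, there is a linear
functional $L\ne0$ with $L(a)\le L(b)$ for all $a\in A$ and $b\in B$
\cite[Theorem 11.3]{Roc}.
\item[(F2)] The convex hull of a compact set $S$ is compact. In dimension $N$,
each of its points is a convex combination of at most $N+1$ points of $S$
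\cite[Theorems 17.1 and 17.2]{Roc}.
\item[(F3)] The cone $\Sigma[\bx]_m$ is closed in $\RR[\bx]_m$
(Appendix~\ref{sec::closed}).
\end{enumerate}

\section{The theorem of the alternative}\label{sec::alt}

Let $f_0,\ldots,f_J\in\RR[\bx]$ and $f\in\RR[\bx,\by]$. We work under the
standing hypothesis of \cite{GGL}.

\begin{assumption}\label{assump}
The set $\Y\subset\RR^\Gamma$ is compact, and there is a Jensen class
$\mJ\subseteq\RR[\bx]_m$ that contains
\[
S:=\{f_0,\ldots,f_J\}\cup\{f(\cdot,\by)\mid \by\in\Y\}.
\]
\end{assumption}

For $|\ba|>m$ the coefficient of $\bx^{\ba}$ in $f$ vanishes on $\Y$, so we
may delete these terms. Then $\by\mapsto f(\cdot,\by)$ is a polynomial map
into $\RR[\bx]_m$, and $S$ is compact. Integrals of this map are taken
coefficientwise, so they commute with linear functionals.

Fix any $\nu\in\mathcal{M}_+(\Y)$ with $\supp(\nu)=\Y$. Such a measure always
exists: put summable positive masses on a countable dense subset of $\Y$.

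\begin{theorem}[Theorem of the alternative]\label{th::alt}
Let Assumption~\ref{assump} hold. Then one, and only one, of the following is
true:
\begin{enumerate}
\item[\upshape(i)] the system \eqref{eq::system} has a solution in $\RR^n$;
\item[\upshape(ii)] there are $\lambda_0,\ldots,\lambda_J\ge0$ and
$\mu\in\mathcal{M}_+(\Y)$ with $\sum_{j=0}^J\lambda_j+\mu(\Y)=1$ and
\[
\sum_{j=0}^J\lambda_jf_j+\int_{\Y}f(\cdot,\by)\ud\mu(\by)\in\Sigma[\bx]_m .
\]
\end{enumerate}
Moreover, {\upshape(ii)} is equivalent to
\begin{enumerate}
\item[\upshape(iii)] for each $\varepsilon>0$ there are
$\lambda_0,\ldots,\lambda_J\ge0$ and $\sigma\in\Sigma[\by]$ with
$\sum_{j=0}^J\lambda_j+\int_{\Y}\sigma\ud\nu=1$ and
\[
\sum_{j=0}^J\lambda_jf_j+\int_{\Y}\sigma(\by)f(\cdot,\by)\ud\nu(\by)
+\varepsilon\Theta_m\in\Sigma[\bx]_m .
\]
\end{enumerate}
When {\upshape(ii)} holds, $\mu$ can be chosen to be supported on at most
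$\binom{n+m}{m}+1$ points.
\end{theorem}

This contains \cite[Theorem 5.1]{GGL}, where the equivalence of (ii) and (iii)
is proved under the additional hypothesis $\Theta_m\in\mJ$. We need two
lemmas.

\begin{lemma}[The largest moment is a pure one]\label{lem::moment}
Put $x_0:=1$. Every $L\in(\Sigma[\bx]_m)^*$ satisfies
\[
\max_{|\ba|\le m}|L(\bx^{\ba})|=\max_{i\in[0:n]}L(x_i^m).
\]
In particular, $L(\Theta_m)>0$ unless $L=0$.
\end{lemma}

\begin{proof}
Let $M$ be the left-hand side. The monomials of degree at most $m$ are the
products $x_{i_1}\cdots x_{i_m}$ with $0\le i_1\le\cdots\le i_m\le n$. Among
those at which $|L|$ equals $M$, take one with the least index sum
$i_1+\cdots+i_m$. Write it as $vw$, where $v$ is the product of the first
$m/2$ factors. Since $L((v\pm w)^2)\ge0$,
\[
2M=2|L(vw)|\le L(v^2)+L(w^2)\le L(v^2)+M ,
\]
so $L(v^2)=M$. If $i_1<i_m$, then $v^2$ has a smaller index sum than $vw$,
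contrary to our choice. Hence all the indices equal some $i$, and
$M=L(x_i^m)\le L(\Theta_m)$.
\end{proof}

\begin{lemma}[Squares detect the sign]\label{lem::sign}
If $q\in\RR[\by]$ satisfies $\int_{\Y}\sigma q\ud\nu\le0$ for all
$\sigma\in\Sigma[\by]$, then $q\le0$ on $\Y$.
\end{lemma}

\begin{proof}
Scale $q$ so that $|q|\le1$ on $\Y$. Put $q_+=\max\{q,0\}$ and take
$\sigma=(1+q)^{2k}$ with $k\ge1$. On $\Y$ we have $\sigma q\ge-1$ where
$q\le0$, and $\sigma q\ge2kq^2$ where $q>0$. Therefore
\[
0\ge\int_{\Y}\sigma q\ud\nu\ge2k\int_{\Y}q_+^2\ud\nu-\nu(\Y).
\]
As $k$ is arbitrary, $\int_{\Y}q_+^2\ud\nu=0$. Since $q_+$ is continuous, it
vanishes on $\supp(\nu)=\Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th::alt}]
Consider the convex subset of $\RR[\bx]_m$
\[
K:=\bigg\{\sum_{j=0}^J\lambda_jf_j+\int_{\Y}\sigma(\by)f(\cdot,\by)\ud\nu(\by)
\ \bigg|\ \lambda_j\ge0,\ \sigma\in\Sigma[\by],\
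\sum_{j=0}^J\lambda_j+\int_{\Y}\sigma\ud\nu=1\bigg\},
\]
which contains each $f_j$. We show that
Not(i) $\Rightarrow$ (iii) $\Rightarrow$ (ii) $\Rightarrow$ Not(i).

\medskip
\noindent[Not(i) $\Longrightarrow$ (iii)]
We assume that (iii) fails and solve \eqref{eq::system}. For some
$\varepsilon>0$, the sets $K+\varepsilon\Theta_m$ and $\Sigma[\bx]_m$ are
disjoint. By (F1) there is $L\neq0$ with
\[
L(p)+\varepsilon L(\Theta_m)\le L(s)\qquad\text{for all }p\in K,\ s\in\Sigma[\bx]_m .
\]
Being bounded below on the cone $\Sigma[\bx]_m$, the functional $L$ is
nonnegative on it. So $L(\Theta_m)>0$ by Lemma~\ref{lem::moment}. Scale $L$ so
that $\varepsilon L(\Theta_m)=1$. Taking $s=0$ gives $L\le-1$ on $K$, and in
particular $L(f_j)\le-1$ for all $j$.

The polynomial $q(\by):=L(f(\cdot,\by))+1$ satisfies
$\int_{\Y}\sigma q\ud\nu\le0$ for all $\sigma\in\Sigma[\by]$. Indeed, this is
trivial if $\int_{\Y}\sigma\ud\nu=0$. Otherwise we may assume
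$\int_{\Y}\sigma\ud\nu=1$, and then it is the inequality $L\le-1$ at the point
$\int_{\Y}\sigma(\by)f(\cdot,\by)\ud\nu(\by)$ of $K$. By
Lemma~\ref{lem::sign}, $q\le0$ on $\Y$. Thus $L\le-1$ on all of $S$.

Since $S$ is compact, there is $\delta>0$ with $\delta\,p(\mathbf 0)<1$ for
all $p\in S$. The functional
\[
\widetilde L(p):=\frac{L(p)+\delta\,p(\mathbf 0)}{L(1)+\delta},\qquad p\in\RR[\bx]_m,
\]
belongs to $\mathcal{B}[\bx]_m$ and is negative on $S$. By \eqref{eq::C}, the
point $\Phi_{\mJ}(\widetilde L)$ solves \eqref{eq::system}.

\medskip
\noindent[(iii) $\Longrightarrow$ (ii)]
The set $\conv S$ is compact by (F2). It contains $K$, because the integral of
a continuous map over $\Y$ is a limit of Riemann sums. By (iii) there are
$p_k\in K$ with $p_k+\Theta_m/k\in\Sigma[\bx]_m$ for $k=1,2,\ldots$. A
subsequence of $(p_k)$ converges to some $p\in\conv S$, and
$p\in\Sigma[\bx]_m$ by (F3). By (F2), $p$ is a convex combination of at most
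$\binom{n+m}{m}+1$ elements of $S$. This is (ii), with $\mu$ supported on at
most that many points.

\medskip
\noindent[(ii) $\Longrightarrow$ Not(i)]
At a solution of \eqref{eq::system}, the value of the SOS polynomial in (ii)
would be an average of negative numbers, which is impossible.
\end{proof}

\begin{remark}[Relation to earlier work]\label{rem::lit}
Lemma~\ref{lem::moment} is due to Lasserre and Netzer
\cite[Lemmas 4.1--4.3]{LN}; see also \cite[Lemma 1]{LasSuff}. They treat one
variable by induction on the degree, treat two variables by examining a
largest moment, and then induct on $n$. Our proof is a variant of their
largest-moment argument in which the tie-break handles all cases at once.
Normalizing a functional by its value at $\Theta_m$ also comes from
\cite[Theorem 3.1]{LN}.

Lemma~\ref{lem::sign} is the polynomial case of \cite[Theorem 3.2]{LasNew},
which is proved there through the moment problem. Densities that are
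univariate polynomials in $q$ are familiar from Lasserre's push-forward
hierarchy; see \cite{SL}.

Separation in the space of coefficients is the usual route to Gordan's
theorem. Adding a small multiple of $p\mapsto p(\mathbf 0)$ to make $L(1)$
positive appears in \cite[Remark 1]{LasSuff}, and a similar step appears in
\cite[Lemma 3.1]{GGL}. The use of $\Phi_{\mJ}$ to turn a functional into a
solution is taken from \cite{GGL}.
\end{remark}

The hypothesis $\Theta_m\in\mJ$ that we have dropped is a real restriction. It
cannot always be arranged by enlarging the class or changing the Jensen map.

\begin{example}
Let $n=1$, $m=6$ and $h=x^3-x$, a substitution that is also used in
\cite[Example 7.2]{GGL}. The polynomials $ah^2+bh+c$ with $a\ge0$ form a
Jensen class: since $L(h^2)\ge L(h)^2$ for $L\in\mathcal{B}[x]_6$, we may send
$L$ to any real solution $u$ of $h(u)=L(h)$. This class contains $p=x-x^3$.

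However, no Jensen class in $\RR[x]_6$ contains both $p$ and $\Theta_6$. The
minimum of $p$ on $[-1,1]$ is attained at $r=-1/\sqrt3$, and $p(2)<p(r)$. The
functional $L(\phi)=\frac{99}{100}\phi(r)+\frac1{100}\phi(2)$ lies in
$\mathcal{B}[x]_6$ and satisfies $L(p)<p(r)$ and
$L(x^6)<\frac1{27}+\frac{64}{100}<1$. So $\Theta_6(u)\le L(\Theta_6)$ forces
$|u|<1$, and then $p(u)\ge p(r)>L(p)$.
\end{example}

\section{Nonnegativity certificates and a moment inequality}\label{sec::cert}

Neither of the results below is needed for Theorem~\ref{th::alt}. The first is
\cite[Theorem 6.1]{GGL} without the hypothesis $\Theta_m\in\mJ$. As in
\cite{GGL}, it follows by evaluating the certificates at a Slater point. Let
\[
\X:=\{\bx\in\RR^n\mid f_j(\bx)\le0\text{ for }j\in[1:J],\ \
f(\bx,\by)\le0\text{ for }\by\in\Y\}.
\]

\begin{corollary}[Nonnegativity certificates]
Let Assumption~\ref{assump} hold. Suppose that $f_0\ge0$ on $\X$, and that
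some $\bar\bu\in\RR^n$ satisfies all the inequalities defining $\X$ strictly.
\begin{enumerate}
\item[\upshape(a)] There are $\lambda_1,\ldots,\lambda_J\ge0$ and a finitely
supported $\mu\in\mathcal{M}_+(\Y)$ with
\[
f_0+\sum_{j=1}^J\lambda_jf_j+\int_{\Y}f(\cdot,\by)\ud\mu(\by)\in\Sigma[\bx]_m .
\]
\item[\upshape(b)] For each $\varepsilon>0$ there are
$\lambda_1,\ldots,\lambda_J\ge0$ and $\sigma\in\Sigma[\by]$ with
\[
f_0+\varepsilon\Theta_m+\sum_{j=1}^J\lambda_jf_j
+\int_{\Y}\sigma(\by)f(\cdot,\by)\ud\nu(\by)\in\Sigma[\bx]_m .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The system \eqref{eq::system} has no solution, so (ii) and (iii) of
Theorem~\ref{th::alt} hold. By compactness of $\Y$, there is $\eta>0$ such that
every constraint of $\X$ is at most $-\eta$ at $\bar\bu$. Take a certificate
from (iii) with parameter $\varepsilon'>0$, or one from (ii) and put
$\varepsilon'=0$. Evaluating it at $\bar\bu$ gives
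\[
0\le\lambda_0f_0(\bar\bu)-(1-\lambda_0)\eta+\varepsilon'\Theta_m(\bar\bu).
\]
Since $f_0(\bar\bu)\ge0$, we get
$\lambda_0\ge\tau:=\eta/(2f_0(\bar\bu)+2\eta)>0$ whenever
$\varepsilon'\Theta_m(\bar\bu)\le\eta/2$. For (a), divide the certificate from
(ii) by $\lambda_0$. For (b), choose such an $\varepsilon'$ in
$(0,\tau\varepsilon]$, divide by $\lambda_0$, and add the SOS polynomial
$(\varepsilon-\varepsilon'/\lambda_0)\Theta_m$.
\end{proof}

The second result is \cite[Proposition 4.1]{GGL}, which provides the basic
nonconvex Jensen class. Its proof there rests on the induction in
\cite[Appendix A]{GGL}. It also follows from Lemma~\ref{lem::moment} by
rescaling the variables.

\begin{corollary}[Essentially nonpositive coefficients]
For $L\in\mathcal{B}[\bx]_m$, define $\bu\in\RR^n$ by $u_i=L(x_i^m)^{1/m}$.
Then $|L(\bx^{\ba})|\le\bu^{\ba}$ for $|\ba|\le m$. Consequently,
$L\mapsto\bu$ is a Jensen map for the class of polynomials in $\RR[\bx]_m$
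whose coefficients are nonpositive, except possibly those of
$1,x_1^m,\ldots,x_n^m$.
\end{corollary}

\begin{proof}
Take $t_i>u_i$ for $i\in[1:n]$. The functional
$\phi\mapsto L(\phi(x_1/t_1,\ldots,x_n/t_n))$ lies in $\mathcal{B}[\bx]_m$ and
is less than $1$ at $x_1^m,\ldots,x_n^m$. Lemma~\ref{lem::moment} gives
$|L(\bx^{\ba})|\le\bt^{\ba}$, and we let $\bt\to\bu$. On
$1,x_1^m,\ldots,x_n^m$ the functional $L$ agrees with evaluation at $\bu$, so
\eqref{eq::C} follows term by term.
\end{proof}

\section{Conclusions}\label{sec::conclusion}

The theorem of the alternative for Jensen-type polynomials needs only one
finite-dimensional separation, provided that the certificate with an SOS
density is proved first. The Jensen inequality is then applied once, and only
to the constraints themselves. This is why no hypothesis on $\Theta_m$ is
required. Like the proof in \cite{GGL}, ours gives no bound on the degree of
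the density $\sigma$ in terms of $\varepsilon$.

\appendix

\section{Closedness of the SOS cone}\label{sec::closed}

Fact (F3) is classical and is also used in \cite{GGL}. We recall the standard
argument. Let $b$ be a column vector listing a basis of $\RR[\bx]_{m/2}$ that
is orthonormal in $L^2([0,1]^n)$. Leading forms of squares cannot cancel, so
$\Sigma[\bx]_m=\{b^TGb\mid G\succeq0\}$. Suppose that $b^TG_kb\to p$ with
$G_k\succeq0$. The traces $\operatorname{tr}G_k=\int_{[0,1]^n}b^TG_kb\ud\bx$
are bounded, so a subsequence of $(G_k)$ converges to some $G\succeq0$. Then
$p=b^TGb\in\Sigma[\bx]_m$.

\end{document}
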